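# The Stability Threshold of Fitted Q-Iteration for Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Perdomo, Krishnamurthy, Bartlett and Kakade showed that, with $d$ linear features, fitted Q-iteration (FQI) evaluates a fixed policy when a certain matrix has spectral radius below one. Its error is then controlled by the solution of a Lyapunov equation. We determine how far these results extend to policy optimization, where FQI maximizes over actions.

Suppose that *every* policy, including every randomized one, has spectral radius at most $\eta$. For a bounded number of actions, we show that the largest $\eta$ that forces FQI to converge is $1/d$, up to logarithmic factors. We construct a realizable two-action problem with constant concentrability and $\eta=O(\log d/d)$ on which FQI diverges exponentially. Conversely, $\eta\le c/(d\log^{5/2}d)$ makes FQI a contraction, whatever the number of states.

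The Lyapunov error bound does not extend at any value of $\eta$. FQI can need $e^{\Omega(d)}$ samples when every policy has spectral radius zero and a Lyapunov solution of constant norm.

## 1 Introduction

Fitted Q-iteration (Ernst et al., 2005) reduces offline reinforcement learning to a sequence of regressions. For evaluating one policy with linear features, its behavior is well understood. Each round applies the same affine map, and Perdomo et al. (2022) show that the spectral radius of this map decides between success and exponential error growth. They leave policy optimization as a direction for future work.

In optimization, each round backs up the policy that is greedy for the current estimate. The natural extension of their criterion therefore asks that every policy be stable. For tabular problems this loses nothing, since switching between policies is no worse than repeating the worst one. With general features, one might at least expect a fixed safety margin, such as spectral radius $1/100$, to be enough.

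We show that no fixed margin is enough, and we identify the margin that is. We also show that the quantity governing the sample complexity of evaluation does not govern that of optimization.

### 1.1 Fitted Q-iteration & the offline policy optimization problem

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, rewards in $[-1,1]$, and discount $\gamma\in(0,1)$. We observe $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mathcal D$. An *instance* consists of the MDP, the distribution $\mathcal D$, and a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$.

**Assumption 1 (Linear Realizability).** The optimal action-value function satisfies $Q^\star=\phi^\top\theta^\star$ for some $\theta^\star\in\mathbb R^d$.

FQI computes
$$
\widehat\theta_{t+1}\in\arg\min_\theta\sum_{i=1}^n\Big(\phi(s_i,a_i)^\top\theta-r_i-\gamma\max_a\phi(s_i',a)^\top\widehat\theta_t\Big)^2
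$$
and returns the policy that is greedy for $\phi^\top\widehat\theta_T$. *Population FQI*, with iterates $\theta_t$, replaces the sum by an expectation.

We assume throughout that $\Sigma_{\rm cov}=\mathbb E[\phi(s,a)\phi(s,a)^\top]$ is invertible. For a randomized policy $\pi$, put $\phi(s,\pi)=\sum_a\pi(a\mid s)\phi(s,a)$ and
$$
A^\pi=\gamma\,\Sigma_{\rm cov}^{-1/2}\,\mathbb E\big[\phi(s,a)\phi(s',\pi)^\top\big]\,\Sigma_{\rm cov}^{-1/2},
\qquad
\rho_{\max}=\max_\pi\rho(A^\pi),
$$
where $\rho$ is the spectral radius. A policy is *stable* if $\rho(A^\pi)<1$. In that case $P_\gamma^\pi$ denotes the solution of $X=(A^\pi)^\top XA^\pi+I$.

Theorem 1 of Perdomo et al. (2022) concerns a stable policy with linear $Q^\pi$. It shows that FQI evaluates this policy with a number of samples polynomial in $\|P_\gamma^\pi\|_{\rm op}$ and the usual parameters of linear regression.

### 1.2 Our contributions

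Our main construction shows that optimization can fail when evaluation is very stable.

**Theorem 1 (Informal).** *There is a two-action instance with $\rho_{\max}=O(\log d/d)$ on which FQI diverges exponentially, even with unlimited data. Every $Q^\pi$ is linear, and the data cover all policies with constant concentrability.*

This construction is optimal up to logarithmic factors.

**Theorem 2 (Informal).** *If the number of actions is bounded and $\rho_{\max}\le c/(d\log^{5/2}d)$, then population FQI is a contraction.*

Let $\eta^\star(d)$ be the supremum of the $\eta$ for which $\rho_{\max}\le\eta$ guarantees global convergence of population FQI on realizable two-action instances. For large $d$, the two theorems give
$$
\frac{c}{d\log^{5/2}d}\;\le\;\eta^\star(d)\;\le\;\frac{C\log d}{d}.
$$
The corresponding threshold for evaluation is $1$ in every dimension.

Below the threshold FQI is consistent, but it need not be sample efficient.

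**Theorem 3 (Informal).** *There is an instance with $\rho_{\max}=0$ and $\max_\pi\|P_\gamma^\pi\|_{\rm op}=O(1)$ on which FQI evaluates every policy from $O(d\log d)$ samples, but needs $e^{\Omega(d)}$ samples to estimate $Q^\star$.*

### 1.3 Related work

**Policy evaluation.** The divergence examples of Baird (1995) and Tsitsiklis and Van Roy (1996) rest on a single unstable policy. Perdomo et al. (2022) give the finite-sample theory that is our starting point. Amortila et al. (2026) refine the corresponding theory for least squares temporal difference learning. Our examples contain no unstable policy.

**Optimization as a switched system.** The closest work is that of Lim and Lee (2025), Lee and Lim (2026), and Lee (2026b). These papers certify convergence through a common norm, or through the joint spectral radius, which is the largest growth rate of products of the matrices involved.

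Lim and Lee remark that individual spectral radii below one do not supply such a norm. Lee and Lim show that a large joint spectral radius need not cause divergence, because greedy policies may never produce the unstable product. Theorem 1 concerns the actual greedy iterates, and Theorem 2 derives a common norm from individual spectral radii.

For nonnegative matrices with independently chosen rows, the joint spectral radius equals the largest individual one (Blondel and Nesterov, 2009). Lee (2026a) obtains this equality for tabular Q-learning.

**Robust control.** It is known that a nonlinear feedback system can fail to converge although all its linearizations are stable. Heath et al. (2015) give such counterexamples to the discrete-time Kalman conjecture. Our question is how the necessary margin scales with dimension, and we know of no earlier bounds that determine this.

We borrow three ideas from this literature. Our filters exploit the difference between constant and frequency-dependent scalings (see Shamma, 1994). The last step of Theorem 2 is an $\ell_1$ small-gain argument (Khammash and Pearson, 1991). Our cycle inequality is an averaged relative of the bounds of Rump (1997).

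## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants, and logarithms are natural. We write $x[i]$ for a coordinate of a vector and $M_S$ for a principal submatrix, with $\det M_\emptyset=1$.

**The FQI operator.** FQI commutes with invertible linear changes of features, so we take $\Sigma_{\rm cov}=I$. Then $\|\theta-\theta^\star\|_2$ is the $L^2(\mathcal D)$ error in $Q^\star$. Population FQI iterates the map $F$, where
$$
F(\theta)=b+\sum_{s}u_s\max_a\phi(s,a)^\top\theta,
\qquad
A^\pi=\sum_su_s\,\phi(s,\pi)^\top. \tag{2.1}
$$
Here $b=\mathbb E[\phi(s_1,a_1)r_1]$ and $u_s=\gamma\,\mathbb E[\phi(s_1,a_1)\mathbf 1\{s_1'=s\}]$. Assumption 1 gives $F(\theta^\star)=\theta^\star$.

The empirical operator $\widehat F$ has the same form, with coefficients $\widehat b,\widehat u_s$. By Hoeffding's inequality there is an instance-dependent $C_0$ such that, for $n\ge C_0\log(2/\delta)$, with probability $1-\delta$ the empirical covariance is invertible and
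$$
\|\widehat b-b\|_2+\sum_s\|\widehat u_s-u_s\|_2\le C_0\sqrt{\log(2/\delta)/n}. \tag{2.2}
$$

**Fact 2.1.** *For all $\theta,\theta'$ there is a policy $\pi$ with $F(\theta)-F(\theta')=A^\pi(\theta-\theta')$.*

Indeed, at each state the difference of the two maxima lies between the smallest and the largest value of $\phi(s,a)^\top(\theta-\theta')$.

**Fact 2.2.** *If $\rho(A)<1$, then $\big\|\sum_{j\ge0}(A^j)^\top A^j\big\|_{\rm op}\le\max_{|w|=1}\|(I-wA)^{-1}\|_{\rm op}^2$.*

This follows from Parseval's identity. For $A=A^\pi$, the sum is $P_\gamma^\pi$.

## 3 The Stability Threshold

### 3.1 Stability of every policy is not sufficient

**Theorem 1.** *For every $\gamma\in(0,1)$ and $d\ge1150$ there is an instance of dimension $d$, with two actions and deterministic transitions and rewards, that has the following properties.*

1. *Every policy satisfies $Q^\pi=\phi^\top\theta^\star$. In particular, Assumption 1 holds.*
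2. *$\mathcal D$ has full support. Every state-action distribution reached from $\mathcal D$ by a sequence of policies is at most $(10^4/\gamma^2)\,\mathcal D$.*
3. *Every policy satisfies $\rho(A^\pi)\le\min\{1/2,\;C\log d/d\}$ and $\|P_\gamma^\pi\|_{\rm op}\le d^C$.*
4. *Population FQI started at zero satisfies $\|\theta_T-\theta^\star\|_2\ge c_0e^{T/2}$ for all $T\ge3$, where $c_0=c_0(d,\gamma)>0$. For all large $T$, its greedy policy loses $\gamma/16$ at a state of $\mathcal D$-probability $1/8$.*

*With probability tending to one as $n\to\infty$, the last item also holds for empirical FQI.*

By items 1 and 3, evaluating any one policy recovers $Q^\star$ from polynomially many samples. The failure comes entirely from maximizing inside the iteration.

The proof is in Appendices A.1–A.3. We view the coordinates of $\theta_t-\theta^\star$ as registers of a circuit, and place an absolute value between two linear filters. Their transfer functions are approximately $e^{-Kw}$ and $e^{Kw}$.

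A fixed policy replaces the absolute value by a constant gain, so the filters cancel. The greedy policy instead turns the impulse response $(-K)^k/k!$ of the first filter into $K^k/k!$, so the filters compound to $e^{2Kw}$. A peak detector converts the amplified response back into an impulse, which is fed around a loop.

To obtain spectral radius $1/R$, the cancellation must hold on the whole disc $|w|\le R$. This takes filters of length $O(KR)$. The other components cost a factor polynomial in $R$, which $K=O(\log R)$ recovers. Hence $d=O(R\log R)$.

### 3.2 Spectral radius of order $1/d$ is sufficient

**Theorem 2.** *Let $d\ge2$ and $k=\min\{|\mathcal A|,d\}$. Suppose that one of the following holds.*

*(a) $\rho_{\max}\le c\big/\big(d\sqrt k\,\log^{5/2}d\big)$.*

*(b) There are two actions, their features differ at no more than $\sqrt d$ states, and $\rho_{\max}\le c\log d/d$.*

*Then there is a norm with $\|A^\pi x\|_*\le\frac12\|x\|_*$ for all $\pi$ and $x$, and $F$ is a $\frac12$-contraction in this norm. Under Assumption 1 there is also an instance-dependent $C_1$ such that, for $n\ge C_1\log(2/\delta)$, with probability $1-\delta$ and for all $T$,*
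$$
\|\widehat\theta_T-\theta^\star\|_*\le(3/4)^T\|\widehat\theta_0-\theta^\star\|_*+C_1\sqrt{\log(2/\delta)/n}.
$$

In the instance of Theorem 1, the actions differ at only seven states. Within the class in part (b), the threshold is therefore $\Theta(\log d/d)$, with no logarithmic gap.

The proof is in Appendices A.4 and A.5. We first approximate the set of policies by $O(d^2\log d)$ rank-one switches. We then bound the sum of the absolute principal minors of the transfer matrix between these switches. The main step converts this into a bound on a *nonnegative* matrix of gains, where no cancellation is possible. Finally, a filter of order $d$ can hide only a constant factor of gain when it is examined on a circle of radius $d$. This is what limits the construction in Theorem 1.

**Convexity alone is not enough.** Every matrix in the classical family
$$
\begin{pmatrix}0&a&0\\ b&0&a\\ 0&-b&0\end{pmatrix}
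$$
is nilpotent, yet two of its members have product $\operatorname{diag}(1,-1,0)$. General convex families thus have no positive threshold. Theorem 2 uses the fact that a policy can be changed at one state at a time, which changes $A^\pi$ by rank one.

## 4 Sample Complexity below the Threshold

By analogy with evaluation, one might hope to bound $C_1$ by a polynomial in $d$ and $\max_\pi\|P^\pi_\gamma\|_{\rm op}$. The next result rules this out.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $d=575L+2$ for an integer $L\ge8$. There is a two-action instance in which every policy satisfies*
$$
Q^\pi=\phi^\top\theta^\star,\qquad\rho(A^\pi)=0,\qquad\|P_\gamma^\pi\|_{\rm op}\le C.
$$
*Population FQI reaches $\theta^\star$ in $d$ rounds from any initialization. However, if $8d\log d\le n\le e^{d/12}$, then with probability $1-O(d^{-1/2})$, FQI started at zero satisfies*
$$
\|\widehat\theta_T-\theta^\star\|_2\ge\frac{\gamma}{16}\,2^{\lfloor T/d\rfloor}\qquad\text{for every }T\ge0.
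$$
*On the same event, FQI for the evaluation of any fixed policy converges exactly to $\theta^\star$.*

The bound holds at every round, so early stopping does not help. The instance is a chain of the amplifiers from Section 3.1. Each fixed policy attenuates a signal exponentially along the chain, while the greedy iteration amplifies it exponentially. Sampling error connects the end of the chain to its beginning. Appendix B gives the proof.

## 5 Discussion

The spectral criterion for FQI extends from evaluation to optimization at the price of a factor $d$, up to logarithms, and this price is necessary. The accompanying sample complexity bound does not extend even at spectral radius zero. Both lower bounds concern FQI itself, since the instances are statistically easy.

Two quantitative gaps remain. Outside the class in Theorem 2(b), our bounds on $\eta^\star(d)$ differ by $\log^{7/2}d$. We also do not know whether the factor $\sqrt k$ is needed when there are many actions. We have not optimized the numerical constants.

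## A Supporting Arguments for Section 3: The Threshold

A *circuit* is a map $f:\mathbb R^d\to\mathbb R^d$ with $f(x)[i]=\max\{v_{i,1}^\top x,\,v_{i,2}^\top x\}$. Its coordinates are called *registers*. A *frozen matrix* of $f$ is any matrix whose $i$th row is a convex combination of $v_{i,1}^\top$ and $v_{i,2}^\top$, for each $i$.

### A.1 The amplifier

Fix an integer $R\ge2$ and set
$$
m=\lceil100\log R\rceil\ge70,\quad K=\frac{2m+1}{4},\quad J=2(m+1)R,\quad p=m+6,\quad\alpha=\frac1{16R^7}.
$$
Let $E(w)=\sum_{k=0}^Jb_kw^k$ with $b_k=K^k/k!$. Let $c_k$ be the coefficients of $E(w)^2$, with $c_k=0$ for $k<0$.

An *amplifier* reads an outside register $\mathsf{in}$ and computes
$$
\begin{aligned}
y_t&=\Big|\sum_{k=0}^J(-1)^kb_k\,\mathsf{in}_{t-2-k}\Big|, &
z_t&=\sum_{k=0}^Jb_k\,y_{t-1-k},\\
g_t&=\max\{z_{t-1},z_{t-3}\}-z_{t-2}, &
\mathsf{out}_t&=\max\{0,-\alpha g_{t-1}\}.
\end{aligned}
$$
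At time $t$, its $2J+7$ registers hold
$$
\mathsf{in}_{t-1},\dots,\mathsf{in}_{t-1-J};\quad y_t,\dots,y_{t-J};\quad z_t,z_{t-1},z_{t-2};\quad g_t;\quad\mathsf{out}_t.
$$
Each update is a maximum of two linear forms, and only those of $y$, $g$ and $\mathsf{out}$ are nonlinear. The output detects strict local maxima of $z$:
$$
\mathsf{out}_{t+3}=\alpha\big(z_t-\max\{z_{t-1},z_{t+1}\}\big)_+. \tag{A.1}
$$

**Lemma A.1 (Frozen response).** *Let $A$ be frozen, let $|w|\le R$, and suppose that $x=wAx+\xi$ holds in the rows of an amplifier, with $\xi$ indexed by those rows. Then*
$$
|\mathsf{out}|\le\tfrac12|\mathsf{in}|+B\|\xi\|_\infty,
$$
*and each of its registers has modulus at most $B(|\mathsf{in}|+\|\xi\|_\infty)$. Here $B=B(R,w)$ is finite, and $B\le R^C$ when $|w|=1$.*

*Proof.* Since $J\ge4KR$,
$$
|E(w)-e^{Kw}|\le\sum_{k>J}\frac{(KR)^k}{k!}\le e^{-J}e^{eKR}\le e^{-KR}.
$$
The same holds at $-w$, so $|E(w)E(-w)|\le4$. When $\xi=0$, forward substitution gives
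$$
\mathsf{out}=-\alpha\,\tau_1\tau_3\,w^5\big(\tau_2+(1-\tau_2)w^2-w\big)E(w)E(-w)\,\mathsf{in}
$$
for some $\tau_1\in[-1,1]$ and $\tau_2,\tau_3\in[0,1]$. The multiplier has modulus at most $8\alpha R^7=1/2$.

The remaining claims follow by linearity and forward substitution. For $|w|=1$, each delay line adds at most $(J+1)\|\xi\|_\infty$ and each filter multiplies by at most $e^K$. Thus $B=O(Je^{2K})\le R^C$. ∎

**Lemma A.2 (Pulse response).** *Let $\Lambda=\alpha c_m/(2m+2)$. Suppose that an amplifier at rest receives input $h\ge0$ at time $0$ and zero afterwards. Then $z_{k+3}=hc_k$. The output is $\Lambda h$ at time $p$ and zero otherwise, and all registers vanish from time $2J+7$ on. Moreover,*
$$
\Lambda\ge2e^{3m/4},\qquad\text{and}\qquad c_k\ge1,\quad|c_k-c_{k-1}|\ge1\quad\text{for }0\le k\le2p.
$$

*Proof.* We have $y_{k+2}=hb_k$, hence $z_{k+3}=hc_k$. This vanishes for $k>2J$, which gives the time at which the registers clear.

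For $k\le J$ we have $c_k=(m+\frac12)^k/k!$. Also $E'\le KE$ coefficientwise, so $(k+1)c_{k+1}\le(m+\frac12)c_k$ for all $k\ge0$. Thus $c_k$ increases up to $k=m$ and is nonincreasing afterwards. At the peak,
$$
c_m-\max\{c_{m-1},c_{m+1}\}=\frac{c_m}{2m+2}.
$$
Equation (A.1) now gives the output.

The bound $k!\le e\sqrt k\,(k/e)^k$ gives $c_k\ge(em/k)^k/(e\sqrt k)$ for $1\le k\le J$. Using $R^7\le e^{0.07m}$ and $m\ge70$,
$$
\Lambda\ge\frac{e^{0.93m}}{16e\sqrt m\,(2m+2)}\ge2e^{3m/4}.
$$
Since $2p\le2.2m\le J$, the same bound gives $c_{2p}\ge1.2^{2m}/(e\sqrt{2.2m})\ge2m+1$. Also $c_2\ge2m+1$. By unimodality, $c_k\ge2m+1$ for $2\le k\le2p$, and so
$$
|c_k-c_{k-1}|=c_k\,\frac{|m+\frac12-k|}{m+\frac12}\ge1.
$$
The cases $k=0,1$ are immediate. ∎

### A.2 A divergent circuit with small frozen spectrum

**Proposition A.3.** *For every $d\ge4J+14$ there is a circuit $f$ on $\mathbb R^d$, with six nonlinear registers, such that:*

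*(i) Every frozen matrix has $\rho(A)<1/R$, $\|A\|_{\rm op}\le17$, and $\big\|\sum_j(A^j)^\top A^j\big\|_{\rm op}\le d^C$.*

*(ii) $f(x)[2]=x[1]$, and no other register reads $x[1]$.*

*(iii) There are $\varepsilon,c_R>0$ such that any sequence with*
$$
\|x_0-e_1\|_\infty\le\varepsilon,\qquad\|x_{t+1}-f(x_t)\|_\infty\le\varepsilon(1+\|x_t\|_\infty)
$$
*satisfies $x_t[1]+x_t[3]\ge c_Re^{t/2}$ for all $t\ge3$.*

*Proof.* Connect two amplifiers in a ring, so that amplifier $i\in\{0,1\}$ has input $\mathsf{in}^i$ and output $\mathsf{in}^{1-i}$. Pad with registers whose update is zero. Let registers $1,2,3$ be $\mathsf{in}^0$, its first delayed copy, and the register $z_t$ of amplifier $0$.

**Rescaling.** Put $\omega_k=16^{\min\{k,m\}}$ and $\beta=\sum_kb_k/\omega_k$. Then
$$
1\le\beta\le e^{K/16}+e^K16^{-m}\le2e^{K/16}.
$$
Multiply the register holding $\mathsf{in}_{t-1-k}$ by $\omega_k$, the register holding $y_{t-k}$ by $\omega_k/\beta$, and the $z$ and $g$ registers by $\beta^{-2}$. This defines $f$, and (ii) holds. All scale factors lie between $R^{-C}$ and $R^C$.

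**Proof of (i).** After rescaling, delay coefficients are at most $16$. The rows for $y$, $z$ and $g$ have $\ell_1$ norm at most $1$, $1$ and $2$. The output coefficient is at most $\alpha\beta^2\le1$, because $K\le50\log R+1$. Every absolute row sum is therefore at most $16$, and every absolute column sum is at most $17$. Hence $\|A\|_{\rm op}\le17$.

For the other two claims we use unscaled coordinates. Suppose $x=wAx+\xi$ with $|w|\le R$. Applying Lemma A.1 to both amplifiers gives $\max_i|\mathsf{in}^i|\le2B\|\xi\|_\infty$, and then $\|x\|_\infty=O(B^2)\|\xi\|_\infty$. Taking $\xi=0$ shows that $\rho(A)<1/R$. Taking $|w|=1$ and using Fact 2.2 gives the Lyapunov bound, since rescaling costs a polynomial in $R\le d$.

**Proof of (iii).** We again use unscaled coordinates, and $O(\cdot)$ now hides constants that depend only on $R$. Write $x_0=e_1+\xi_0$ and $x_t=f(x_{t-1})+\xi_t$. Let $X_t=1+\max_{s\le t}\|x_s\|_\infty$, with $X_{-1}=1$.

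Fix a sufficiently small $\varepsilon_1>0$, and take $\varepsilon$ small enough that $\|\xi_t\|_\infty\le\varepsilon_1X_{t-1}$. Call $h_j=\mathsf{in}^{\,j\bmod2}_{jp}$ the $j$th *pulse*, and set $h_{-1}=h_{-2}=0$. We prove the following statement by induction.

> $H(t)$: Up to time $t$, the pulses satisfy $h_0\ge1/2$ and $\Lambda/2\le h_{j+1}/h_j\le2\Lambda$ for $j\ge0$. Every other value $\mathsf{in}^i_s$ has modulus at most $\varepsilon_1X_s$.

Without disturbances, Lemma A.2 shows that the only nonzero inputs before time $2p$ are $h_0=1$ and $h_1=\Lambda$. By continuity, $H(2p-1)$ holds for small $\varepsilon$.

Let $t\ge2p$, assume $H(t-1)$, and fix an amplifier $i$. Write
$$
t=jp+6+k,\qquad j\ge0,\quad j\equiv i\pmod2,\quad-1\le k\le2p-2.
$$
The last pulse before time $t$ has index between $j$ and $j+2$, so it is $O(h_j)$. Cutting the two input registers leaves an acyclic circuit. Therefore $X_{t-1}\le1+O(h_j+\varepsilon_1X_{t-1})$, which gives $X_{t-1}=O(h_j)$.

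For $l\in\{k-1,k,k+1\}$, the value $z_{jp+3+l}$ depends on inputs only up to time $jp+l<(j+2)p$. The map from the input sequence to $z$ is $e^{2K}$-Lipschitz in the supremum norm. Comparing with the lone pulse $h_j$ gives
$$
|z_{jp+3+l}-h_jc_l|\le e^{2K}h_{j-2}+O(\varepsilon_1h_j)\le h_j/10. \tag{A.2}
$$
The last step uses $2K=m+\frac12$ and $h_{j-2}\le e^{-3m/2}h_j$.

By (A.1), the output at time $t$ is thus an entry of $\xi_t$ plus
$$
\alpha h_j\big(c_k-\max\{c_{k-1},c_{k+1}\}+\vartheta\big)_+,\qquad|\vartheta|\le1/4.
$$
If $k\ne m$, this term is zero by Lemma A.2, so the output has modulus at most $\varepsilon_1X_t$. If $k=m$, then $t=(j+1)p$ and the output lies in $[\Lambda h_j/2,\,2\Lambda h_j]$. This proves $H(t)$.

Since $H(t)$ holds for all $t$, the same comparison gives (A.2) for all $j\ge0$ and $0\le l<2p$. For $t\ge3$, write $t=jp+3+l$ with $j$ even and $0\le l<2p$. Amplifier $0$ then has $z_t\ge0.9h_j$ and $\mathsf{in}_t^0\ge-O(\varepsilon_1h_j)$. In scaled coordinates,
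$$
x_t[1]+x_t[3]\ge\frac{h_j}{2\beta^2}\ge\frac{e^{3mj/4}}{4\beta^2}.
$$
Since $3m/(4p)\ge1/2$, this proves (iii). ∎

### A.3 Proof of Theorem 1: stability is not sufficient

Choose the largest $R\ge2$ with $4J+14\le d$. It exists because $R=2$ gives $4J+14=1150$, and it satisfies $1/R=O(\log d/d)$. Take the circuit of Proposition A.3, with rows $v_{i,a}$. Let $\mu$ be the distribution on $\{1,\dots,d\}$ with $\mu_1=\mu_2=1/4$ and all other entries equal. Put $q=\gamma^2/(64\cdot17^2)$.

The instance is given by the following table. The index $i$ ranges over $1,\dots,d$, and $\mathcal D$ splits the mass of each state equally between the two actions.

| State | Mass | Feature of action $a$ | Next state |
|---|---|---|---|
| $s_i$ | $\mu_i/4$ | $e_i/\sqrt{\mu_i}$ | $s_i'$ |
| $s_i'$ | $q\mu_i$ | $4v_{i,a}/(\gamma\sqrt{\mu_i})$ | $\bot$ |
| $s_0$ | $1/8$ | $0$ for $a=1$, and $e_1+e_3$ for $a=2$ | $\bot$ |
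| $s_i''$ | $1/(4d)$ | $2\sqrt d\,W^{1/2}o_i$ | $\bot$ |
| $\bot$ | $3/8-q$ | $0$ | $\bot$ |

The first three rows contribute at most $I/4$, $I/4$ and $I/8$ to the covariance. The second of these bounds uses $\|A\|_{\rm op}\le17$. Define $W$ as $I$ minus these three contributions, so that $0\prec W\preceq I$. Let $(o_i)$ be an orthonormal basis in which all coordinates of $W^{1/2}e_1$ are equal. The fourth row contributes exactly $W$, so $\Sigma_{\rm cov}=I$.

**Realizability.** Let $\kappa=\gamma/16$, $\theta^\star=-\kappa e_1$, and $Q=\phi^\top\theta^\star$. By Proposition A.3(ii) and the choice of $(o_i)$, we have $|Q|\le8\kappa/\gamma=1/2$. Moreover, the two actions have the same value $Q(s')$ at every possible next state. Define $r(s,a)=Q(s,a)-\gamma Q(s')\in[-1,1]$. Then $Q$ solves the Bellman equation of every policy.

**Coverage.** After one or more steps, only the states $s_i'$ and $\bot$ have positive probability. The density ratio is at most $1/(2q)\le10^4/\gamma^2$ at the former and at most $8$ at the latter.

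**Stability.** In (2.1) we have $u_{s_i'}=\gamma\sqrt{\mu_i}\,e_i/4$. The matrices $A^\pi$ are therefore exactly the frozen matrices of $f$, and Proposition A.3(i) applies.

**Divergence.** The actions tie at each $s'_i$ under $\theta^\star$, so
$$
F(\theta^\star+\kappa x)=\theta^\star+\kappa f(x).
$$
Thus $x_t=(\theta_t-\theta^\star)/\kappa$ follows $f$ from $x_0=e_1$, and Proposition A.3(iii) gives the error bound.

The estimate for action $2$ at $s_0$ is $\kappa(x_t[1]+x_t[3]-1)$, which is eventually positive. Its true value is $-\kappa$, whereas action $1$ has true and estimated value $0$. The greedy policy therefore loses $\kappa$ at $s_0$.

Finally, (2.2) shows that, with probability tending to one,
$$
\|\widehat F(\theta)-F(\theta)\|_\infty\le\varepsilon\big(\kappa+\|\theta-\theta^\star\|_\infty\big)\qquad\text{for all }\theta.
$$
On this event Proposition A.3(iii) applies to the empirical iterates as well. ∎

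### A.4 From spectral radii to nonnegative gains

**Lemma A.4.** *Let $M\in\mathbb C^{N\times N}$ satisfy $\rho(\operatorname{diag}(\tau)M)\le1$ for all $\tau\in[-1,1]^N$. If $\nu\ge\max\{\operatorname{rank}M,\sqrt N\}$, then*
$$
\sum_S(12\nu)^{-|S|}\,|\det M_S|\le2.
$$

*Proof.* The homogeneous polynomial $p_j(\tau)=\operatorname{tr}\big[(\operatorname{diag}(\tau)M)^j\big]$ has modulus at most $\nu$ on the cube. By polarization, its symmetric $j$-linear form $T_j$ has modulus at most $\nu j^j/j!\le\nu e^j$ on the product of cubes.

For complex numbers $a_1,\dots,a_N$ and independent uniform signs $\epsilon_i$,
$$
\sum_i|a_i|\le\sqrt{3N}\;\mathbb E\Big|\sum_i\epsilon_ia_i\Big|,
\qquad
\sum_i|a_i|\le2\max_\epsilon\Big|\sum_i\epsilon_ia_i\Big|.
$$
The first inequality combines Cauchy–Schwarz with Khintchine's inequality. The second treats real and imaginary parts separately. Apply the first to $j-1$ arguments of $T_j$ in turn, and the second to the remaining argument. The sum of the absolute coefficients of $p_j$ is then at most
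$$
(3N)^{(j-1)/2}\cdot2\nu e^j\le(6\nu)^j.
$$
As formal power series in $t$,
$$
\sum_S(-t)^{|S|}\det M_S\prod_{i\in S}\tau_i=\det\big(I-t\operatorname{diag}(\tau)M\big)=\exp\Big(-\sum_{j\ge1}\frac{t^jp_j(\tau)}{j}\Big).
$$
The sum of absolute coefficients is submultiplicative. For $0<t<1/(6\nu)$ this gives
$$
\sum_St^{|S|}|\det M_S|\le\exp\Big(\sum_{j\ge1}\frac{(6\nu t)^j}{j}\Big)=\frac1{1-6\nu t}.
$$
Take $t=1/(12\nu)$. ∎

For a bounded function $g$ on a product of circles, let $\mathfrak m(g)=\exp\mathbb E\log|g|$ be its geometric mean under the uniform measure. This is multiplicative and at most $\mathbb E|g|$. On the unit circle, Jensen's formula gives
$$
\mathfrak m(a+bz)=\max\{|a|,|b|\}. \tag{A.3}
$$

**Lemma A.5.** *Let $M(w)$ be a continuous $N\times N$ matrix function on a circle, with $\sum_S|\det M(w)_S|\le2$ for every $w$. Then the matrix $L_{ij}=\mathfrak m(M_{ij})$ satisfies $\rho(L)\le32\log^2(4N)$.*

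*Proof.* **Step 1: a cycle inequality.** We show that, for any continuous $M'(w)$ and any cycle $i_1,\dots,i_l,i_{l+1}=i_1$,
$$
\Big(\prod_{t=1}^l\mathfrak m(M'_{i_ti_{t+1}})\Big)^{1/l}\le2\,\mathbb E_w\sum_S|\det M'(w)_S|. \tag{A.4}
$$
Let $\Delta=\operatorname{diag}(z_1,\dots,z_N)$ and define
$$
p=\det(I-\Delta M'),\qquad H=M'(I-\Delta M')^{-1},\qquad q_{ij}=pH_{ij}.
$$
The variable $z_k$ occurs in only one row of $I-\Delta M'$. Hence $p$ and $q_{ij}$ are polynomials that are affine in each $z_k$. Differentiating the inverse gives $\partial_kH_{ij}=H_{ik}H_{kj}$, that is,
$$
q_{ik}q_{kj}=p\,\partial_kq_{ij}-q_{ij}\,\partial_kp.
$$
Write $p=a+bz_k$ and $q_{ij}=a'+b'z_k$. Then
$$
|q_{ik}q_{kj}|=|ab'-a'b|\le2\max\{|a|,|b|\}\max\{|a'|,|b'|\}.
$$
Take geometric means over $w$ and over $z$ in the unit torus. By (A.3),
$$
\mathfrak m(q_{ik})\,\mathfrak m(q_{kj})\le2\,\mathfrak m(p)\,\mathfrak m(q_{ij}).
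$$
Equation (A.3) also shows that setting the $z_k$ to zero, one at a time, cannot increase a geometric mean. Thus $\mathfrak m(p)\ge1$ and $\mathfrak m(q_{ij})\ge\mathfrak m(M'_{ij})$.

The numbers $g_{ij}=\mathfrak m(q_{ij})/(2\mathfrak m(p))$ therefore satisfy $g_{ik}g_{kj}\le g_{ij}$. Taking $i=j=k$ gives $g_{ii}\le1$, so their product around any cycle is at most $1$. Since $\mathfrak m(p)\le\mathbb E_w\sum_S|\det M'_S|$, this proves (A.4).

**Step 2: a random rescaling with a heavy cycle.** Assume $\lambda=\rho(L)>0$, and let $h\ge0$ be a Perron vector of $L$. On the support of $h$, the matrix $\Pi_{ij}=L_{ij}h_j/(\lambda h_i)$ is stochastic.

Put $\ell=\log(4N)$. Let $E_1,\dots,E_N$ be independent standard exponential variables, and define
$$
\xi_j=E_j^{-1}\mathbf 1\{E_j\ge1/(4N)\},\qquad M'=M\operatorname{diag}(\xi)/(2\ell).
$$
We have $\mathbb E\xi_j\le\ell+1\le2\ell$. Each of the following events has probability at least $3/4$.

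- All $E_j$ are at least $1/(4N)$, by a union bound.
- Every $i$ in the support has $\min_jE_j/\Pi_{ij}\le\ell$. This is again a union bound, since each minimum is a standard exponential variable.
- We have $\mathbb E_w\sum_S|\det M'_S|\le8$. By independence the left side has mean at most $2$, so Markov's inequality applies.

Fix an outcome in all three events. Each $i$ in the support has a successor $j$ in the support with $\Pi_{ij}\xi_j\ge1/\ell$. Following successors produces a cycle. The ratios $h_j/h_i$ cancel around it, so the left side of (A.4) is at least $\lambda/(2\ell^2)$. The right side is at most $16$. ∎

### A.5 Proof of Theorem 2: small spectral radius is sufficient

We use the following sparsification theorem (Talagrand, 1990; this form is in Cohen and Peng, 2015). *Given finitely many $g_i\in\mathbb R^D$ with $D\ge2$, there are weights $\lambda_i\ge0$, at most $CD\log D$ of them nonzero, such that for all $y$,*
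$$
\sum_i\lambda_i|\langle g_i,y\rangle|\le\sum_i|\langle g_i,y\rangle|\le2\sum_i\lambda_i|\langle g_i,y\rangle|.
$$
These sums are the support functions of zonotopes, that is, Minkowski sums of centered segments.

Let $\eta>0$ be the assumed upper bound on $\rho_{\max}$, and put $R=1/(2058\eta)$. For small $c$ we have $R\ge2$. Let $\mathcal K=\{A^\pi\}$, which is convex, and fix $A_0\in\mathcal K$.

**Step 1: few switches.** We find vectors $u_i,v_i$ and a number $\sigma$ such that
$$
Z=\Big\{\sum_{i=1}^N\tau_iu_iv_i^\top:\tau\in[-1,1]^N\Big\}
\quad\text{satisfies}\quad
Z\subseteq\mathcal K-\mathcal K\subseteq\sigma Z. \tag{A.5}
$$
By (2.1), $\mathcal K-\mathcal K=\sum_su_s(K_s-K_s)^\top$, where $K_s$ is the convex hull of the features at $s$. In case (b) this set already has the required form, with $\sigma=1$ and $1\le N\le\sqrt d$.

In case (a), each $K_s-K_s$ is symmetric and has dimension at most $k$. By John's theorem it lies between an ellipsoid and $\sqrt k$ times that ellipsoid. Ellipsoids are limits of zonotopes, so some zonotope $Z_s$ satisfies $Z_s\subseteq K_s-K_s\subseteq2\sqrt k\,Z_s$. The zonotope $\sum_su_sZ_s^\top$ has generators of rank at most one. Sparsifying them with $D=d^2$ gives (A.5) with $\sigma=4\sqrt k$ and $N\le Cd^2\log d$.

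**Step 2: complex combinations.** Let $B_1,B_2,B_3\in\mathcal K$. By convexity, the polynomial $\operatorname{tr}[(a_1B_1+a_2B_2+a_3B_3)^j]$ has modulus at most $d(3\eta)^j$ on $[0,1]^3$.

By the Bernstein–Walsh inequality, a polynomial of degree at most $j$ that is bounded by $1$ on $[0,1]$ is bounded by $7^j$ on the unit disc. Apply this in each variable, and use $\rho(X)=\limsup_j|\operatorname{tr}X^j|^{1/j}$. For complex $|a_i|\le R$ we obtain
$$
\rho(a_1B_1+a_2B_2+a_3B_3)\le3\cdot7^3\eta R=\tfrac12. \tag{A.6}
$$

**Step 3: gains on a large circle.** Let $U,V$ have columns $u_i,v_i$, and define $G(w)=V^\top(I-wA_0)^{-1}U$. For $|w|=R$, $|\zeta|\le R$ and $\tau\in[-1,1]^N$, (A.5) and (A.6) give
$$
0\ne\det\big(I-wA_0-\zeta U\operatorname{diag}(\tau)V^\top\big)=\det(I-wA_0)\,\det\big(I-\zeta\operatorname{diag}(\tau)G(w)\big).
$$
Hence $\rho(\operatorname{diag}(\tau)RG(w))\le1$. Put $\nu=\max\{\min\{d,N\},\sqrt N\}$. By Lemma A.4, we may apply Lemma A.5 to $RG/(12\nu)$. The matrix $L_{ij}=\mathfrak m(G_{ij})$, with means taken over $|w|=R$, therefore satisfies
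$$
\rho(L)\le384\,\nu\log^2(4N)/R. \tag{A.7}
$$

**Step 4: gains in time.** For a power series $g=\sum_tg_tw^t$, let $[g]=\sum_t2^t|g_t|$. This norm is submultiplicative. Define
$$
\Gamma_{ij}=[G_{ij}]=\sum_{t\ge0}2^t|v_i^\top A_0^tu_j|.
$$
Write $G_{ij}=g/\chi$, where $\chi(w)=\det(I-wA_0)$ and $g$ is a polynomial of degree less than $d$. The eigenvalues of $A_0$ have modulus at most $1/(2R)$. Thus $\mathfrak m(\chi)=1$ and $[1/\chi]\le(1-1/R)^{-d}\le e^{2d/R}$.

Factoring $g=a\prod_l(w-w_l)$ and using Jensen's formula,
$$
[g]\le|a|\prod_l(2+|w_l|)\le(1+2/R)^d\,|a|\prod_l\max\{R,|w_l|\}\le e^{2d/R}\,\mathfrak m(g).
$$
Hence $\Gamma\le e^{4d/R}L$ entrywise. By (A.7), we have $\rho(\Gamma)<1/(2\sigma)$ whenever
$$
768\,\sigma\nu\log^2(4N)\,e^{4d/R}<R. \tag{A.8}
$$
In case (a), $\sigma\nu\log^2(4N)=O(d\sqrt k\log^{5/2}d)$ and $R\ge d$. In case (b), $\sigma\nu\log^2(4N)=O(\sqrt d\log^2d)$ and $e^{4d/R}\le d^{1/4}$. In both cases (A.8) holds once $c$ is small enough.

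**Step 5: the norm.** The vector $h^\top=\mathbf 1^\top(I-2\sigma\Gamma)^{-1}$ is positive and satisfies $h^\top\Gamma<h^\top/(2\sigma)$ entrywise. Define
$$
\psi(x)=\sum_ih_i|v_i^\top x|+\varepsilon\|x\|_2,
\qquad
\|x\|_*=\sum_{t\ge0}2^t\psi(A_0^tx).
$$
The series converges because $\rho(A_0)\le1/4$. For small $\varepsilon>0$ we have $\|u_j\|_*\le h_j/(2\sigma)$ for all $j$. Also $\|A_0x\|_*=\frac12(\|x\|_*-\psi(x))$.

By (A.5), every $A^\pi$ equals $A_0+\sigma\sum_j\tau_ju_jv_j^\top$ for some $\tau\in[-1,1]^N$. Therefore
$$
\|A^\pi x\|_*\le\tfrac12\|x\|_*-\tfrac12\psi(x)+\tfrac12\sum_jh_j|v_j^\top x|\le\tfrac12\|x\|_*.
$$
By Fact 2.1, $F$ is a $\frac12$-contraction.

Finally, take $C_1$ large. On the event (2.2), the map $\widehat F-F$ is $\frac14$-Lipschitz in this norm, and $\|\widehat F(\theta^\star)-\theta^\star\|_*\le\frac{C_1}4\sqrt{\log(2/\delta)/n}$. Iterating the resulting $\frac34$-contraction gives the stated bound. ∎

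## B Supporting Arguments for Section 4: Sample Complexity

### B.1 Proof of Theorem 3: exponentially many samples are necessary

**The circuit.** Take $R=2$. Each amplifier then has $2J+7=575$ registers, delay $p=76$, and gain $\Lambda\ge2e^{52}$. Connect $L$ amplifiers in series, with the $i$th mapping $\mathsf{in}^{i-1}$ to $\mathsf{in}^i$. Add two registers with updates
$$
\mathsf{link}_{t+1}=\zeta\,\mathsf{in}^L_t,\qquad\mathsf{in}^0_{t+1}=|\mathsf{link}_t|.
$$
Call this circuit $f_\zeta$. Number the registers so that $1,2,3,d$ are $\mathsf{in}^0$, its first delayed copy, $\mathsf{link}$, and $\mathsf{in}^L$.

**The instance.** Let $\mu_1=\mu_2=\mu_3=1/4$, and let the other entries of the distribution $\mu$ be equal. State $s_i$ has $\mathcal D$-mass $\mu_i$ and feature $e_i/\sqrt{\mu_i}$ under both actions.

For $i\ne3$, state $s_i$ moves to a state $s_i'$ with features $v_{i,a}/(\gamma\sqrt{\mu_i})$. State $s_3$ moves with equal probability to one of two states, whose features are $\pm e_d/(\gamma\sqrt{\mu_3})$ under both actions. All these successor states move to an absorbing state with zero features.

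Set $\kappa=\gamma/16$ and $\theta^\star=-\kappa e_1$, and define the rewards as in Appendix A.3. Both successors of $s_3$ have value zero, so the same argument gives $|r|\le1$ and $Q^\pi=\phi^\top\theta^\star$ for all $\pi$. Also $\Sigma_{\rm cov}=I$.

**Population behavior.** The normalized error $(\theta_t-\theta^\star)/\kappa$ follows $f_0$, and the matrices $A^\pi$ are its frozen matrices. The circuit $f_0$ is acyclic. Hence its $d$th iterate is zero, and every $A^\pi$ is nilpotent.

For the Lyapunov bound, let $|w|=1$ and $x=wA^\pi x+\xi$. Let $\xi^i$ be the block of $\xi$ for amplifier $i$, and $\xi^0$ the block for the two extra registers. Then $|\mathsf{in}^0|\le2\|\xi^0\|_2$, and Lemma A.1 gives
$$
|\mathsf{in}^i|\le\tfrac12|\mathsf{in}^{i-1}|+B\|\xi^i\|_2,
$$
where $B$ is now universal. It follows that $\sum_i|\mathsf{in}^i|^2=O(\|\xi\|_2^2)$. By the same lemma, block $i$ of $x$ has norm $O(|\mathsf{in}^{i-1}|+\|\xi^i\|_2)$. Thus $\|x\|_2=O(\|\xi\|_2)$, and Fact 2.2 gives $\|P_\gamma^\pi\|_{\rm op}\le C$.

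**Empirical behavior.** Every $s_i$ is observed, except with probability $de^{-n/(4d)}\le1/d$. The observed features are orthogonal, so least squares then fits the average target at each $s_i$. Consequently $x_t=(\widehat\theta_t-\theta^\star)/\kappa$ follows $f_\zeta$ exactly, where $\zeta$ is the average of the signs observed on leaving $s_3$.

Except with probability $e^{-cn}$, there are at least $n/8$ such signs. Hence $\mathbb P(\zeta=0)=O(n^{-1/2})$. When $\zeta\ne0$ we have $|\zeta|\ge1/n$, and so
$$
|\zeta|\Lambda^L\ge2e^{52L-d/12}\ge2.
$$

Starting from $x_0=e_1$, a pulse travels around the loop in $76L+2$ rounds. This exceeds $575$, so each amplifier is at rest when the pulse returns, and Lemma A.2 applies exactly. Each full loop multiplies the height by $|\zeta|\Lambda^L\ge2$.

At every time, the most recent pulse to enter an amplifier is still held in that amplifier's input register or delay line. Since $76L+2\le d$, we conclude that $\|x_T\|_2\ge2^{\lfloor T/d\rfloor}$.

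For the evaluation of a fixed policy, the normalized error instead follows a frozen matrix of $f_\zeta$. By Lemma A.1, its gain around the loop on $|w|\le2$ is at most $4|\zeta|\,2^{-L}<1$. Its spectral radius is therefore below $1/2$, and the error tends to zero. ∎
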